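# A Short Proof of the Regret Bound for Time-Series Empirical Welfare Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the welfare regret bound of Kitagawa, Wang, and Xu for time-series empirical welfare maximization (T-EWM). Under their assumptions as stated, the bound follows from a counting inequality for the vertices of a box, and it holds along almost every sample path. Their covering assumption concerns a product of function classes and is restrictive. We show that its most natural relaxation makes the theorem false, and we give a second short proof under a relaxation with nonrandom nets.

**Keywords:** treatment choice, potential outcome time series, regret bounds, covering numbers.

## 1 Introduction

A planner who learns a policy from a single time series needs to know how much welfare she loses through estimation. Building on Manski (2004) and Kitagawa and Tetenov (2018), Kitagawa, Wang, and Xu (2026, henceforth KWX) study the rule that maximizes a historical average of inverse propensity weighted outcomes. Their main result, Theorem 3.4, bounds its expected regret by $T^{-1/2}$ up to logarithmic factors. Their Theorem 3.5 transfers the bound to conditional welfare.

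KWX split the estimation error into three components. They control two of them by Freedman's (1975) inequality, a maximal inequality derived from it, a comparison of observed and conditional variances, and two chaining arguments. For the third they invoke a concentration theorem of Wu and Wu (2016). We know of no other proof. We keep their decomposition and replace all of these tools with one deterministic lemma. The resulting bound is stronger and uses fewer assumptions.

The proof is short because the covering assumption of KWX is strong. It is imposed on the Cartesian product of the period-by-period function classes, so it also covers sequences that switch rules over time. One may prefer to read it as covering only sequences generated by a common rule, and we settle that reading as well. If the nets may depend on the sample, the theorem is false. If they are nonrandom, as the union bounds in the original proof require, it is true. Our proof for this case uses one chaining recursion and one moment bound, both derived in full.

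Our techniques have classical sources. The deterministic lemma is a weighted form of the volume bound for the Hamming cube (Gilbert, 1952). The counterexample adapts the bisection construction for thresholds in online learning; see Littlestone (1988), Rakhlin et al. (2015), and Block et al. (2022, Appendix C.5). The second proof combines Dudley's (1967) chaining with an inequality of Cesa-Bianchi et al. (2007, Lemma 1), penalizing increments by their observed size in the spirit of Bercu and Touati (2008) and Liang et al. (2015). Its moment bound is due to Wu (2005), with the martingale inequality of Rio (2009), and also underlies Wu and Wu (2016). For the related problem of policy learning from adaptive experiments, see Bibaut et al. (2021) and Zhan et al. (2021).

Section 2 sets out the model and the bound to be proved, and Section 3 proves it. Section 4 treats the common-rule reading. Proofs omitted from the text are in the Appendix.

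## 2 Model and assumptions

### 2.1 Notation and welfare

Let $n=T-1\ge1$. The observation $X_t\in\mathcal X$ collects a treatment $W_t\in\{0,1\}$, an outcome $Y_t$, and covariates. Put $\mathcal F_t=\sigma(X_0,\dots,X_t)$, with $\mathcal F_{-1}$ trivial. Potential outcomes depend only on the last two treatments, so that $Y_t=Y_t(W_{t-1},W_t)$. The propensity score $e_t(x)=\Pr(W_t=1\mid X_{t-1}=x)$ is known.

A rule is a set $G\subset\mathcal X$ from a class $\mathcal G$, and it treats in period $t$ when $X_{t-1}\in G$. Define
$$
\begin{aligned}
S_t(G)&=Y_t(W_{t-1},1)1(X_{t-1}\in G)+Y_t(W_{t-1},0)1(X_{t-1}\notin G),\\
\widehat{\mathcal W}_t(G)&=\frac{Y_tW_t}{e_t(X_{t-1})}1(X_{t-1}\in G)+\frac{Y_t(1-W_t)}{1-e_t(X_{t-1})}1(X_{t-1}\notin G).
\end{aligned}
$$
Welfare in period $t$ is $\mathcal W_t(G)=\mathsf E S_t(G)$. Let $\widehat{\mathcal W}$ and $\widetilde{\mathcal W}$ be the averages of $\widehat{\mathcal W}_t$ and $\mathcal W_t$ over $t=1,\dots,n$. The optimal rule, the T-EWM rule, and the regret are
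$$
G_*\in\arg\max_{\mathcal G}\mathcal W_T,\qquad \hat G\in\arg\max_{\mathcal G}\widehat{\mathcal W},\qquad R(G)=\mathcal W_T(G_*)-\mathcal W_T(G).
$$

The three components of the estimation error, which KWX call $h_t$, $\overline S_t$, and $\tilde S_t$, are
$$
\begin{aligned}
f^1_t(G)&=\widehat{\mathcal W}_t(G)-\mathsf E[S_t(G)\mid\mathcal F_{t-1}],\\
f^2_t(G)&=\mathsf E[S_t(G)\mid\mathcal F_{t-1}]-\mathsf E[S_t(G)\mid\mathcal F_{t-2}],\\
f^3_t(G)&=\mathsf E[S_t(G)\mid\mathcal F_{t-2}]-\mathsf E S_t(G).
\end{aligned}
$$
Write $f^j(G)=(f^j_t(G))_{t=1}^n$ and $m_j(G)=n^{-1}\sum_t f^j_t(G)$. Then $\widehat{\mathcal W}-\widetilde{\mathcal W}=m_1+m_2+m_3$.

On $\mathbb R^n$ we use the distance $\rho(x,y)=n^{-1}\sum_t|x_t-y_t|$. The least number of closed $\rho$-balls of radius $r$ that cover a set $A$ is $\mathcal N(r,A)$. Outer expectations are used where needed.

### 2.2 Assumptions and the target bound

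**Assumption 2.1** (Design). For $t=1,\dots,n$:

(i) given $X_{t-1}$, the treatment $W_t$ is independent of $\mathcal F_{t-1}$, and so is each period-$t$ potential outcome;

(ii) $\kappa\le e_t\le1-\kappa$, where $\kappa\in(0,1/2)$;

(iii) $Y_t(W_{t-1},w)\perp W_t\mid\mathcal F_{t-1}$ for $w=0,1$;

(iv) $|Y_t|\le M/2$.

These conditions come from Assumptions 3.1–3.4 of KWX. They give
$$
\mathsf E[Y_t(W_{t-1},w)\mid\mathcal F_{t-1}]=\mathsf E[Y_t\mid\mathcal F_{t-1},W_t=w]\in[-M/2,M/2].
$$
Hence $\mathsf E[f^1_t(G)\mid\mathcal F_{t-1}]=0$, and $|f^j_t(G)|\le B:=2M/\kappa$ for every $j$.

**Assumption 2.2** (Invariance of the welfare ordering). For some $c>0$ and all $G\in\mathcal G$,
$$R(G)\le c[\widetilde{\mathcal W}(G_*)-\widetilde{\mathcal W}(G)].$$

This is their Assumption 3.6. Next, form the products of the period classes, evaluated at the sample:
$$
\mathbf P_j=\prod_{t=1}^n\{f^j_t(G):G\in\mathcal G\}\subset\mathbb R^n .
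$$

**Assumption 2.3** (Function classes). There are constants $a,v_1,v_2,v_3\ge1$ such that, with probability one,
$$
\log\mathcal N(\delta B,\mathbf P_j)\le a v_j\log(e/\delta),\qquad 0<\delta\le1,\quad j=1,2,3.
$$

This follows from Assumptions 3.7 and 3.12 of KWX, with $(v_1,v_2,v_3)=(v,V,v)$ in their notation. Those assumptions bound the weighted $\ell_2$ covering numbers of these sets, at $\delta$ times the norm of the envelopes, by a constant times a power of $1/\delta$. To obtain our form, take equal weights, note that $\rho$ is at most the normalized $\ell_2$ distance, and absorb the constants into $a$. Their envelopes $M+M/\kappa$ and $M$ are at most $B$. If larger bounded envelopes are used, let $B$ denote their bound.

KWX write the Cartesian product explicitly for $j=1$. For $j=2,3$ they list the $n$ period classes, and we read these lists in the same way. Section 4 covers the alternative.

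**Assumption 2.4** (Dependence). Each $X_t$ is a measurable function of i.i.d. innovations $\varepsilon_t,\varepsilon_{t-1},\dots$. Let $f^{3*}_{t,l}(G)$ be $f^3_t(G)$ with $\varepsilon_{t-l}$ replaced by an independent copy. For $\tilde v=1/2$ or $1$,
$$
\Phi:=\sup_{G\in\mathcal G}\,\sup_{q\ge2}\,q^{-\tilde v}\sum_{l\ge0}\max_t\|f^3_t(G)-f^{3*}_{t,l}(G)\|_q<\infty .
$$

This combines their Assumptions 3.9 and 3.11. KWX impose two further conditions:

- Their Assumption 3.10 asks for Markov covariates and a bounded envelope for $f^3$.
- Their Assumption 3.8 asks that differences $\Delta$ of two function sequences satisfy, with probability tending to one,
$$
\sum_t\mathsf E[\Delta_t^2\mid\mathcal F_{t-i}]\le L^2\sum_t\Delta_t^2,\qquad i=1,2. \tag{1}
$$

Theorem 3.4 of KWX states that, uniformly over the distributions satisfying their assumptions,
$$
\mathsf E R(\hat G)\lesssim C\sqrt{\frac vn}+\frac{c_T[2V(\log T)e\gamma]^{1/\gamma}\,\Phi}{\sqrt n},\qquad \gamma=\frac1{1+2\tilde v}. \tag{2}
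$$
Here $C$ depends on $M$ and $\kappa$, $c_T$ is a large constant, and $\lesssim$ hides a factor free of $T$ and of the distribution.

## 3 Bounding the welfare regret

### 3.1 Bounding the three components

Assumption 2.2 and the inequality $\widehat{\mathcal W}(\hat G)\ge\widehat{\mathcal W}(G_*)$ give
$$
R(\hat G)\le c\sum_{j=1}^3\big[m_j(\hat G)-m_j(G_*)\big]\le c\sum_{j=1}^3\rho\big(f^j(\hat G),f^j(G_*)\big). \tag{3}
$$
It therefore suffices to bound the diameter of each $\mathbf P_j$.

**Lemma 3.1.** *If $\mathbf P\subset[-B,B]^n$ is a Cartesian product, then for all $x,y\in\mathbf P$ and $\delta>0$,*
$$
\rho(x,y)\le8B\left(\delta+\frac{\log\mathcal N(\delta B,\mathbf P)}{n}\right).
$$

The reason is that $\mathbf P$ contains every vertex of the box with opposite corners $x$ and $y$, and few balls can cover those vertices only if the box is small. Appendix A.1 gives the calculation.

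### 3.2 Regret bound

Let $\psi(u)=u\log(e/u)$ for $0<u\le1$, and $\psi(u)=1$ for $u>1$.

**Theorem 3.1.** *Under Assumptions 2.1–2.3, with probability one,*
$$
R(\hat G)\le16\,acB\sum_{j=1}^3\psi(v_j/n). \tag{4}
$$
*In particular, (2) holds under the assumptions of KWX.*

*Proof.* If $v_j\le n$, Lemma 3.1 with $\delta=v_j/n$ bounds the diameter of $\mathbf P_j$ by $8B[\delta+a\delta\log(e/\delta)]\le16aB\psi(v_j/n)$. If $v_j>n$, the diameter is at most $2B$. Now (4) follows from (3).

Since $\psi(u)\le2\sqrt u$, the indices $(v,V,v)$ give
$$
R(\hat G)\le32ac\big(2+\sqrt{V/v}\big)\,\frac{2M}{\kappa}\sqrt{\frac vn}.
$$
This is a constant multiple of the first term of (2), and the second term of (2) is nonnegative. ∎

**Remark 3.1.** The bound (4) is of order $(\log T)/T$. It uses neither Assumption 2.4 nor condition (1). Once $n$ is large enough that $\psi(V/n)\le\sqrt{v/n}$, the factor $32ac(2+\sqrt{V/v})$ can be replaced by $80ac$.

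### 3.3 From unconditional to conditional regret

Let $R(G\mid x)=\mathsf E[S_T(G_*)-S_T(G)\mid X_{T-1}=x]$, and let $x^{obs}$ be the observed value of $X_{T-1}$. Assumptions 3.13 and 3.14 of KWX ensure that, for all $G\in\mathcal G$ and $x\in\mathcal X$,
$$
R(G\mid x)\ge0,\qquad \Pr\big(R(G\mid X_{T-1})\ge R(G\mid x^{obs})\big)\ge\underline p>0 .
$$
As in their argument, Markov's inequality gives $\underline p\,R(G\mid x^{obs})\le\mathsf E R(G\mid X_{T-1})=R(G)$ for every $G$. Thus (4) and (2), divided by $\underline p$, bound the conditional regret of $\hat G$. This proves their Theorem 3.5.

## 4 Extensions and Discussion

### 4.1 Covering only common-rule sequences

Lemma 3.1 shows how restrictive the product assumption is. Suppose that all potential outcomes equal one, $e_t=1/2$, and $\mathcal G$ contains $\emptyset$ and $\mathcal X$. Then $\rho(f^1(\emptyset),f^1(\mathcal X))=2$, so Assumption 2.3 with fixed constants fails for large $n$.

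The discussion of the stationary case in Appendix A.5 of KWX suggests covering the smaller sets
$$
\mathbf D_j=\{f^j(G):G\in\mathcal G\}\subset\mathbf P_j .
$$
This is the manageability condition of Pollard (1990), which suffices for independent observations. It does not suffice here.

**Proposition 4.1.** *There are a process and a class $\mathcal G$ that satisfy the assumptions of Theorem 3.4 of KWX with $\mathbf D_2$ in place of $\mathbf P_2$, with constants free of $T$ and with $\Phi=0$, such that*
$$
\mathsf E R(\hat G)\ge\tfrac14\big[1-(3/4)^n\big]\qquad\text{for all }n\ge1 .
$$

The construction is in Appendix A.2. Each sample path admits small nets, but the nets vary with the path, so a union bound over their elements is not valid.

### 4.2 Regret bound with nonrandom nets

The union bounds in Appendices A.6 and A.7 of KWX treat the nets as fixed. We now make this a hypothesis, asking for accuracy only in expectation.

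**Assumption 4.1** (Nonrandom nets). There are constants $a,v_1,v_2,v_3\ge1$ such that, for each $j$ and each $\delta\in[n^{-1/2},1]$, some nonrandom $J\subset\mathcal G$ satisfies
$$
\log|J|\le av_j\log(e/\delta),\qquad \mathsf E\sup_{G\in\mathcal G}\min_{G'\in J}\rho\big(f^j(G),f^j(G')\big)\le\delta B .
$$

For large $n$, Assumption 2.3 implies this with a single rule as the net, by Lemma 3.1. The new assumption also admits standard policy classes.

**Example 1.** Let $\mathcal G$ consist of the rules $\{z\le\theta\}$, $\theta\in[0,1]$, for a covariate $Z_t\in[0,1]$ whose density given $\mathcal F_{t-1}$ is at most $K$. Assumption 4.1 holds with $v_j=1$ and $a=\log(7K)$ whenever $\log(7K\sqrt n)\le\sqrt n/2$. See Appendix A.4.

**Theorem 4.1.** *Under Assumptions 2.1, 2.2, 2.4, and 4.1,*
$$
\mathsf E R(\hat G)\le\frac c{\sqrt n}\Big\{50aB\big(\sqrt{v_1}+\sqrt{v_2}\big)+B+e\,\Phi\,[2av_3\log(en)]^{1/2+\tilde v}\Big\}. \tag{5}
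$$

Appendix A.3 gives the proof, which does not use (1).

The proofs in KWX use the indices $(v,v,V)$, interchanging the two labels of their Assumption 3.12. With these indices, (5) implies (2) with a hidden factor depending only on $a$ and $c$, because $\log(en)\le2\log T$ and $1/2+\tilde v\le1/\gamma$. With the indices $(v,V,v)$, the factor also depends on $V/v$. The conditional bound follows as in Section 3.3.

**Remark 4.1.** Both proofs bound the three terms of (3) separately. Hence (2) also holds when some components satisfy Assumption 2.3 and the others satisfy Assumption 4.1.

## 5 Conclusion

With covering numbers of product classes, the T-EWM regret bound reduces to an estimate of the diameter of a box. With common-rule classes, sample-dependent nets do not even ensure consistency, while nonrandom nets yield the bound by elementary martingale calculations.

## A Appendix

### A.1 Proof of Lemma 3.1

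Rescale so that $B=1$, and put $d_t=|x_t-y_t|\le2$. Draw $\xi\in\mathbf P$ by setting each $\xi_t$ to $x_t$ or $y_t$ with independent fair coins.

For any $z\in\mathbb R^n$, at least one of $x_t,y_t$ is at distance $d_t/2$ or more from $z_t$. Since $e^{-u}\le1-u/2$ on $[0,1]$,
$$
\mathsf E_\xi\, e^{-n\rho(\xi,z)}\le\prod_t\frac{1+e^{-d_t/2}}2\le\prod_t\Big(1-\frac{d_t}8\Big)\le e^{-n\rho(x,y)/8}.
$$
Sum this over the centers $z$ of a minimal $\delta$-cover of $\mathbf P$. One center is always within $\delta$ of $\xi$, so
$$
e^{-n\delta}\le\mathcal N(\delta,\mathbf P)\,e^{-n\rho(x,y)/8}.
$$
Taking logarithms proves the lemma. ∎

### A.2 Proof of Proposition 4.1

Let $W_t\in\{0,1\}$ and $U_t\in\{-1,1\}$ be mutually independent fair coins. Set $A_0=Y_0=0$ and
$$
A_t=A_{t-1}+2^{-t}U_{t-1},\qquad Y_t(w_{t-1},w_t)=(w_t-\tfrac12)U_{t-1},\qquad X_t=(W_t,Y_t,U_t,A_t).
$$
Let $\mathcal G$ consist of $G^\circ=\{U=1,W=1\}$ and the thresholds $G_\theta=\{A<\theta\}$, $\theta\in\mathbb R$.

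**The assumptions hold.** The process is Markov and is driven by the i.i.d. pairs $(W_t,U_t)$. Treatment is randomized with $e_t=1/2$, and outcomes are bounded with $M=1$. Direct calculation gives
$$
S_t(G)=U_{t-1}\big[1(X_{t-1}\in G)-\tfrac12\big],\qquad \widehat{\mathcal W}_t(G)=S_t(G)+U_{t-1}(W_t-\tfrac12).
$$
Thus $f^1_t(G)$ does not depend on $G$.

Because $A_{t-1}$ is $\mathcal F_{t-2}$-measurable, $\mathsf E[S_t(G)\mid\mathcal F_{t-2}]$ equals $0$ for every threshold and $1/4$ for $G^\circ$. It follows that $f^3=0$, $\Phi=0$, and $R(G_\theta)=1/4$, and that Assumption 2.2 holds with $c=1$. The sets $\mathbf P_1$ and $\mathbf P_3$ are singletons.

Next, $f^2_t(G)=s_G(X_{t-1})$ for functions $s_G$ that have envelope $1$ and do not depend on $t$. For any probability measure $Q$,
$$
\|s_{G_\theta}-s_{G_{\theta'}}\|_{L^2(Q)}^2=|Q(A<\theta)-Q(A<\theta')|.
$$
So $\{s_G\}$ has an $L^2(Q)$ $\delta$-net of size at most $\lceil\delta^{-2}\rceil+1$. Taking $Q$ to be a weighted empirical measure gives the covering bounds of KWX for $\mathbf D_2$, for all weights.

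Condition (1) holds surely, with $L=5$, for $\Delta=f^j(G)-f^j(G')$ and all $j,G,G'$. For $j=1,3$ the difference is zero. For $j=2$ and two thresholds, $\Delta_t^2$ is $\mathcal F_{t-2}$-measurable. For $j=2$ with one threshold and $G^\circ$, we have $1/4\le|\Delta_t|\le5/4$.

**The regret does not vanish.** For $t\le n$, the difference $A_n-A_{t-1}=\sum_{s=t}^n2^{-s}U_{s-1}$ has the sign of $U_{t-1}$. The threshold $\theta=A_n$ therefore treats in sample exactly when $U_{t-1}=1$, and
$$
\widehat{\mathcal W}(G_{A_n})-\widehat{\mathcal W}(G^\circ)=n^{-1}\#\{1\le t\le n:U_{t-1}=1,\ W_{t-1}=0\}.
$$
This is positive with probability $1-(3/4)^n$. On that event every empirical maximizer is a threshold and has regret $1/4$. ∎

### A.3 Proof of Theorem 4.1

Since $\mathsf E m_j(G_*)=0$, inequality (3) gives $\mathsf E R(\hat G)\le c\sum_j\mathsf E\sup_{\mathcal G}m_j$. We bound the terms in two steps.

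**Step (i): $j=1,2$.** Rescale so that $B=1$, drop the index $j$, and write $\rho(G,G')$ for $\rho(f(G),f(G'))$. Put $r=\sqrt{v_j/n}$. We show that $\mathsf E\sup m\le50ar$. This is trivial for $r>1$, so assume $r\le1$.

For fixed $G,G'$, the variables $\Delta_t=f_t(G)-f_t(G')$ are martingale differences with $|\Delta_t|\le2$. The inequality $\log(1+u)\ge u-u^2$ for $u\ge-1/2$ gives $\exp(\lambda\Delta_t-2\lambda^2|\Delta_t|)\le1+\lambda\Delta_t$ for $0<\lambda\le1/4$. Hence
$$
\mathsf E\exp\big\{\lambda n[m(G)-m(G')-2\lambda\rho(G,G')]\big\}\le\mathsf E\prod_t(1+\lambda\Delta_t)=1 .
$$
For nonrandom finite $J,J'\subset\mathcal G$, summing over pairs and applying Jensen's inequality yields
$$
\mathsf E\max_{G\in J,\,G'\in J'}\big[m(G)-m(G')-2\lambda\rho(G,G')\big]\le\frac{\log(|J||J'|)}{\lambda n}. \tag{A.1}
$$

Let $\bar k$ be the largest integer with $4^{-\bar k}\ge r$. For $0\le k\le\bar k$, let $J_k$ be the net of Assumption 4.1 at $\delta=4^{-k}$. Let $J_{-1}$ be a single rule, which is a net of radius $4$. Put $\mu_k=\mathsf E\max_{J_k}m$, so that $\mu_{-1}=0$.

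Compare each $G\in J_k$ with its nearest element of $J_{k-1}$, and apply (A.1) with $\lambda=2^kr/4\le1/4$. The nearest element may depend on the sample, since (A.1) covers all pairs. We obtain
$$
\mu_k-\mu_{k-1}\le2\lambda4^{1-k}+\frac{2av_j\log(e4^k)}{\lambda n}=r2^{-k}\big[2+8a(1+k\log4)\big].
$$
Summing over $k$ gives $\mu_{\bar k}\le(4+39a)r$. Finally, $\mathsf E\sup m\le\mu_{\bar k}+4^{-\bar k}\le(8+39a)r\le50ar$.

**Step (ii): $j=3$.** Let $q\ge2$. Bounded martingale differences satisfy
$$
\Big\|\sum_tD_t\Big\|_q^2\le(q-1)\sum_t\|D_t\|_q^2 . \tag{A.2}
$$
To see this, take bounded $S,D$ with $\|S\|_q>0$ and $\mathsf E[D\mid S]=0$. The function $\varphi(s)=\|S+sD\|_q^2$ is positive by Jensen's inequality, and $\varphi'(0)=0$. Differentiating twice and using Hölder's inequality,
$$
\varphi''(s)\le2(q-1)\|S+sD\|_q^{2-q}\,\mathsf E\big[|S+sD|^{q-2}D^2\big]\le2(q-1)\|D\|_q^2 .
$$
Thus $\|S+D\|_q^2\le\|S\|_q^2+(q-1)\|D\|_q^2$, which also holds when $S=0$. Induction gives (A.2).

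Fix $G$, let $\mathcal E_t=\sigma(\varepsilon_s:s\le t)$, and define
$$
D_{t,l}=\mathsf E[f^3_t\mid\mathcal E_{t-l}]-\mathsf E[f^3_t\mid\mathcal E_{t-l-1}]=\mathsf E[f^3_t-f^{3*}_{t,l}\mid\mathcal E_{t-l}].
$$
Since $f^3_t$ is centered and $\bigcap_s\mathcal E_s$ is trivial, $f^3_t=\sum_{l\ge0}D_{t,l}$ in $L^q$. For each $l$, the $D_{t,l}$ are martingale differences in $t$, and $\|D_{t,l}\|_q\le\|f^3_t-f^{3*}_{t,l}\|_q$. By (A.2) and Assumption 2.4,
$$
\|m_3(G)\|_q\le\sqrt{q/n}\,\sum_{l\ge0}\max_t\|D_{t,l}\|_q\le q^{1/2+\tilde v}\,\Phi/\sqrt n .
$$

Take the net $J$ at $\delta=n^{-1/2}$, and set $q=2av_3\log(en)\ge\max(2,\log|J|)$. Then
$$
\mathsf E\sup_{\mathcal G}m_3\le\frac B{\sqrt n}+|J|^{1/q}\max_{G\in J}\|m_3(G)\|_q\le\frac{B+e\,\Phi\,q^{1/2+\tilde v}}{\sqrt n}.
$$
Adding the three bounds proves (5). ∎

### A.4 Example 1 continued

Divide $[0,1]$ into $k=\lceil6K/\delta\rceil\le7K/\delta$ equal cells, and let $J$ consist of the thresholds at their right endpoints. Then $\log|J|\le\log(7K)\log(e/\delta)$.

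Let $N_i$ count the visits of $Z_0,\dots,Z_{n-1}$ to cell $i$. Each visit has conditional probability at most $\delta/6$, so $\mathsf E e^{N_i}\le e^{n\delta/3}$. Jensen's inequality gives $\mathsf E\max_iN_i\le n\delta/3+\log k$.

Two rules with thresholds in cell $i$ disagree only when the covariate lies in that cell. Their vectors $f^j$ are therefore within $B(N_i/n+\delta/6)$ of each other, for every $j$. The expectation in Assumption 4.1 is thus at most $B(\delta/2+n^{-1}\log k)$. This is at most $B\delta$, because $\log k\le\log(7K\sqrt n)\le\sqrt n/2\le n\delta/2$. ∎
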